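# Spurious change-points of the Bayesian sieve method for piece-wise analytic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the posterior of a piece-wise Legendre sieve prior places its change-points when the true pieces are analytic with isolated complex singularities. Under a mild spacing condition, the posterior of the partition obeys a large deviation principle with speed $\log^2 n$ and an explicit rate function. If no piece is entire, the number of change-points is posterior consistent as soon as every piece is analytic in a Bernstein ellipse with parameter above $1.839\ldots$, the real root of $\rho^3=\rho^2+\rho+1$. This constant cannot be lowered. For a function with one conjugate pair of singularities and a small enough minimal spacing, we give the number and limiting locations of the spurious change-points, apart from ties.

**MSC:** 62G08, 62G20, 41A10

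**Keywords:** Change-point; Sieve; Posterior consistency; Large deviations; Bernstein ellipse

## 1. Introduction

The piece-wise smooth regression model

$$y_i=s_0(t_i)+\sigma\varepsilon_i,\qquad s_0(t)=\sum_{j=0}^{p_0}s_j^0(t)\,\mathbf 1(\tau_j^0<t\le\tau_{j+1}^0),\qquad i=1,\dots,n,\tag{1}$$

was analysed with sieve priors by Yi and Wang (2017). Here $t_i=i/(n+1)$, the errors are independent standard Gaussian, $\sigma>0$ is known, and $0=\tau_0^0<\dots<\tau_{p_0+1}^0=1$ have spacings larger than a known $\delta>0$. Under their assumptions, the posterior contracts at a nearly optimal rate and recovers $p_0$. For pieces of fixed dimension, posterior consistency of the number of change-points is studied by Lian (2010), Du et al. (2016) and Guha and Datta (2021). For sieve priors without change-points, see Arbel et al. (2013) and Shen and Ghosal (2015).

When the pieces are correctly specified and have fixed dimension, an unnecessary change-point only adds parameters. With a sieve it can also remove them, since two short pieces may need fewer coefficients in total than one long piece. This raises two questions. How smooth must the pieces be for the posterior to leave them uncut? If it cuts them, where does it do so?

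We answer both for polynomial sieves with independent Legendre coefficients on each piece, when the $s_j^0$ are analytic with isolated singularities. Write $\mathcal D_n$ for the data and $\|s\|_n^2=n^{-1}\sum_i s^2(t_i)$. As an example, take Runge's function $s_0(t)=\{1+25(2t-1)^2\}^{-1}$, which has no change-point, with $\delta=1/10$ and a prior that does not depend on $n$. The posterior contracts to $s_0$ in $\|\cdot\|_n$ at the rate $\log n/\sqrt n$. It also becomes certain that there are exactly two change-points, located at $1/2\pm0.0849\ldots$.

Our contributions, under the assumptions of Sections 2 and 3, are: (1) a large deviation principle for the posterior of the partition; (2) the sharp degree of analyticity that guarantees a consistent count for non-entire pieces, and the sharp penalty needed below it; and (3) the limiting partition for one conjugate pair of singularities. We also show that consistency can fail for entire functions and for non-isolated singularities. Our prior allows arbitrarily small jumps, and we do not claim that it satisfies the hypotheses of Yi and Wang (2017).

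Inconsistent posterior counts are known for mixtures, where they come from the prior on partitions (Miller and Harrison, 2014) or from misspecification (Cai et al., 2021). He et al. (2024) strengthen the prior penalty on spline knots to account for the number of candidate models. In our setting the truth is in the support of the prior, and no penalty of order $\log n$ per change-point removes the inconsistency.

The closest deterministic work is Driscoll and Weideman (2014). They use Bernstein ellipses to compare the cost of Chebyshev interpolation with and without a cut, optimize the cut, and apply this recursively. Our rate function is this cost, and we claim no priority for it or for the break-even calculation for a single cut. What we show is that this cost governs the posterior. That requires approximation lower bounds at every large degree, and a minimization over all partitions at once.

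Section 2 introduces the energy of a partition and states the model assumptions. Section 3 contains the main results, Section 4 discusses their scope, and Section 5 gives the proofs.

## 2. Energy of the piece-wise analytic model

For an interval $I=[a,b]$ with $a<b$, let

$$G_I(z)=\operatorname{arccosh}\frac{|z-a|+|z-b|}{b-a}$$

be the Green function of $\mathbb C\setminus I$ with pole at infinity. The set $\{G_I<\log\rho\}$ is the *Bernstein ellipse* with parameter $\rho$. For a real function $f$ analytic on $I$, let $\rho(I)\in(1,\infty]$ be the parameter of the largest such ellipse $\Omega_I$ to which $f$ extends holomorphically. Let $E_k(f,I)$ be the uniform distance on $I$ from $f$ to the polynomials of degree less than $k$. Bernstein's theorem states that

$$\limsup_{k\to\infty}E_k(f,I)^{1/k}=1/\rho(I).\tag{2}$$

See DeVore and Lorentz (1993) for this and the other classical facts on polynomials used below.

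A function $f$ analytic on a compact interval $J$ has *isolated singularities* if there is a set $Z\subset\mathbb C$ without finite accumulation points such that $f$ continues analytically along every path in $\mathbb C\setminus Z$ starting in $J$. Branch points are allowed. Meromorphic functions on $\mathbb C$, algebraic functions, and solutions of linear differential equations with polynomial coefficients all qualify.

Let $\Sigma$ be the set of points that occur as a singular point on $\partial\Omega_I$ for some $I\subset J$. It is empty if $f$ is entire. Define

$$\ell_z(I)=\frac12\int_I\frac{dt}{|t-z|},\qquad \chi(x)=\log\coth\frac x2,\qquad \psi(x)=\frac1{\chi(x)},\qquad\psi(0)=0.$$

The relation $g=\chi(x)$ is equivalent to $\sinh g\,\sinh x=1$, and also to $\cosh g=\coth x$.

**Theorem 2.1.** *Let $f$ be analytic on $J$ with isolated singularities. For every interval $I\subset J$, the upper limit in (2) is a limit, and*

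$$w(I):=\frac1{\log\rho(I)}=\max_{z\in\Sigma}\psi(\ell_z(I)),\tag{3}$$

*where an empty maximum is zero. The function $w$ is continuous in the endpoints of $I$.*

Thus accuracy $n^{-1/2}$ on $I$ requires $\{w(I)/2+o(1)\}\log n$ coefficients. Formula (3) is useful because $\ell_z$ is additive over intervals. Put

$$x_*=\log(1+\sqrt2),\qquad \Gamma(\rho)=\frac1{\log\rho}-\frac2{\operatorname{arccosh}\rho},\qquad\Gamma(\infty)=0.$$

**Theorem 2.2.** *Let $\ell>0$, $\gamma\ge0$ and $H(m)=m\psi(\ell/m)+\gamma(m-1)$.*

*(i) If $x_1,\dots,x_m>0$ sum to $\ell$ and are not all equal, then*
$$\sum_i\psi(x_i)+\gamma(m-1)>\min\{H(1),\dots,H(m)\}.$$

*(ii) As a function of real $m>0$, $H$ first decreases strictly and then increases strictly. For $\gamma=0$ its turning point is $\ell/x_*$.*

*(iii) If $\chi(\ell)=\log\rho$, then $H(2)-H(1)=\gamma-\Gamma(\rho)$.*

For $1<\rho<\infty$, the inequality $\Gamma(\rho)>0$ says that $2\rho>\rho^2+\rho^{-2}$, or $(\rho-1)(\rho^3-\rho^2-\rho-1)<0$. Hence $\Gamma$ is positive on $(1,\rho_*)$ and negative on $(\rho_*,\infty)$, where

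$$\rho_*=1.839286\ldots,\qquad \rho_*^3=\rho_*^2+\rho_*+1.$$

We make the following assumptions on model (1).

**(A1)** Each $s_j^0$ is analytic on $J_j=[\tau_j^0,\tau_{j+1}^0]$ with isolated singularities. We write $\rho_j=\rho(J_j)$.

**(A2)** At each true change-point, $s_0$ or one of its derivatives jumps.

**(A3)** Each $J_j$ is longer than $\delta$. If $p_0\ge1$, no $J_j$ has a length that is an integer multiple of $\delta$.

The last condition only excludes refinements of the true partition that are pinned to the boundary of the parameter space.

Let $p_{\max}$ be the largest $p$ with $(p+1)\delta<1$. For $p\le p_{\max}$, let $\mathcal T_p$ be the set of partitions $0=\tau_0<\dots<\tau_{p+1}=1$ with all spacings larger than $\delta$. Let $\mathcal T$ be the disjoint union of the closures $\overline{\mathcal T}_p$; it is compact. For $\gamma\ge0$, the *energy* of $\tau\in\overline{\mathcal T}_p$ is

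$$\mathcal E(\tau)=\sum_{j=0}^p w([\tau_j,\tau_{j+1}])+\gamma p$$

if $\tau$ contains every true change-point, and $\mathcal E(\tau)=\infty$ otherwise. Each $w$ is computed from the true piece containing its interval. The energy is finite on a closed set and continuous there, so it attains its minimum $\mathcal E_*$.

## 3. Main results

The sieve prior $\Pi$ is built in three steps.

**(P1)** The number $p\in\{0,\dots,p_{\max}\}$ has positive probabilities $\pi_n(p)$ with
$$\log\pi_n(p)=-\tfrac14\gamma p\log^2n+o(\log^2n)$$
for some $\gamma\ge0$. Given $p\ge1$, the partition has a fixed positive continuous density on $\mathcal T_p$.

**(P2)** The dimensions $k_0,\dots,k_p\ge1$ are independent, with positive probabilities $\lambda(k)$ satisfying $\lambda(k)\le Ce^{-ck}$ for some $C,c>0$, and $\log\lambda(k)=o(k^2)$.

**(P3)** On $(\tau_j,\tau_{j+1}]$, the function $s$ is a linear combination of the first $k_j$ orthonormal Legendre polynomials of that interval. The coefficients are independent, with a fixed bounded, continuous, positive density.

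Geometric and shifted Poisson laws satisfy (P2). The main case is $\gamma=0$, which includes fixed priors on $p$ and weights proportional to $n^{-Ap}$. Almost sure statements below hold for any coupling of the samples across $n$.

**Theorem 3.1.** *Assume (A1)–(A3) and (P1)–(P3). Almost surely, for every Borel set $U\subset\mathcal T$,*

$$\mathcal E_*-\inf_{U^\circ}\mathcal E\le\liminf_n\frac{4\log\Pi(\tau\in U|\mathcal D_n)}{\log^2n}\le\limsup_n\frac{4\log\Pi(\tau\in U|\mathcal D_n)}{\log^2n}\le\mathcal E_*-\inf_{\overline U}\mathcal E.$$

*In particular, the posterior concentrates near the minimizers of $\mathcal E$, and*

$$\frac{4\log\Pi(p|\mathcal D_n)}{\log^2n}\longrightarrow\mathcal E_*-\min_{\overline{\mathcal T}_p}\mathcal E.\tag{4}$$

*Moreover, for every $\eta>0$ there is $M$ such that, almost surely, both of the following have posterior probability tending to one:*

*(a) $\|s-s_0\|_n\le M\log n/\sqrt n$;*

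*(b) $s$ jumps by at most $M\log^2n/\sqrt n$ at every $\tau_j$ farther than $\eta$ from the true change-points.*

The next result gives the threshold for consistency. It involves only the numbers $\rho_j$, and not the number, type or arrangement of the singularities.

**Theorem 3.2.** *Assume (P1)–(P3).*

*(i) If (A1)–(A3) hold and $\gamma>\Gamma(\rho_j)$ for all $j$, then $\Pi(p=p_0|\mathcal D_n)\to1$ almost surely. For $\gamma=0$, the condition is $\rho_*<\rho_j<\infty$ for all $j$.*

*(ii) Let $\delta<1/2$ and $\gamma<\Gamma(\rho)$; for $\gamma=0$ this means $1<\rho<\rho_*$. Then*
$$s_0(t)=\{(2t-1)^2+(\rho-\rho^{-1})^2/4\}^{-1}$$
*has $p_0=0$ and $\rho_0=\rho$, but $\Pi(p=0|\mathcal D_n)\to0$ almost surely.*

For one pair of singularities the limit is explicit. This covers $|t-z|^{-2}$, $|t-z|$ and $\log|t-z|$ for $z\notin[0,1]$, as well as a smooth step $\arctan\{(t-\mu)/\nu\}$.

**Theorem 3.3.** *Assume (A1)–(A3) and (P1)–(P3), with $p_0=0$ and $\Sigma=\{z,\bar z\}$. Put*
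$$\ell=\ell_z([0,1])=\log\frac{\rho_0+1}{\rho_0-1}.$$
*Suppose that $H$ has a unique minimizer $m_*$ among the positive integers. Define $\tau^*$ by $\ell_z([0,\tau_j^*])=j\ell/m_*$, and suppose that its spacings exceed $\delta$. Then for every $\eta>0$, almost surely,*

$$\Pi\Big(p=m_*-1,\ \max_j|\tau_j-\tau_j^*|<\eta\ \Big|\ \mathcal D_n\Big)\to1.$$

*We have $m_*\ge2$ if and only if $\gamma<\Gamma(\rho_0)$. If $\gamma=0$, then $|m_*-\ell/x_*|<1$.*

The spurious change-points are therefore equally spaced in the metric $dt/|t-z|$. For $z=\mu+i\nu$ with $\nu>0$,

$$\tau_j^*=\mu+\nu\sinh\Big(\frac{2j\ell}{m_*}-\operatorname{arcsinh}\frac\mu\nu\Big).$$

For Runge's function, $z=1/2+i/10$ and $\ell/x_*=2.62\ldots$. With $\gamma=0$ we get $H(1)\approx5.033$, $H(2)\approx3.070$ and $H(3)\approx2.996$. Hence $m_*=3$, which gives the example of Section 1. By (4), the correct answer $p=0$ has posterior probability $\exp\{-(0.509\ldots+o(1))\log^2n\}$.

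Finally, for $\gamma=0$, Theorem 3.2(i) needs both the isolation of the singularities and the condition $\rho_j<\infty$. For $1<\rho\le\infty$, let $X_\rho$ be the space of functions holomorphic on $\{G_{[0,1]}<\log\rho\}$ and real on $[0,1]$, with the topology of locally uniform convergence.

**Theorem 3.4.** *Let $\delta<1/2$, and assume (P1)–(P3) with $\pi_n$ independent of $n$. For every $s_0$ in a dense $G_\delta$ subset of $X_\rho$,*

$$\limsup_n\mathbb E_{s_0}\Pi(p=p_{\max}|\mathcal D_n)=1.$$

*This subset can be chosen so that all its members have $\rho([0,1])=\rho$.*

## 4. Discussion

The spurious change-points come from the economy of the posterior. For large $\ell$, the uncut interval has energy $\psi(\ell)\sim e^\ell/2$, whereas $H(m_*)\sim\ell/x_*^2$ when $\gamma=0$. For a real singularity approaching the interval, the distances from it to successive $\tau_j^*$ have limiting ratio $e^{-2x_*}=(\sqrt2-1)^2$. This is the optimal geometric mesh ratio of DeVore and Scherer (1980) and Gui and Babuška (1986).

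If all pieces share one dimension $k\sim\lambda$, the proof of Theorem 3.1 applies with total dimension $(p+1)k$. It gives the energy $(p+1)\max_jw([\tau_j,\tau_{j+1}])+\gamma p$. This is at least $\mathcal E$, with equality when all the $w$ are equal. For $p_0=0$, Theorems 3.2 and 3.3 therefore hold for that prior too.

The constant $\rho_*$ is tied to polynomial sieves normalized on each piece. If the coefficients are drawn in one fixed basis of $L^2[0,1]$, the Gram determinants on subintervals also contribute at order $\log^2n$. We do not treat that case. We also keep $\delta$ fixed, and we do not resolve ties between minimizers of $\mathcal E$.

## 5. Proofs

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ and may change from line to line.

### 5.1. Proof of Theorem 2.1

For entire $f$ everything follows from (2). Suppose that $f$ is not entire. Then every $\Omega_I$ is bounded and, by maximality, has a singular point on its boundary. By the monodromy theorem, $\Sigma\subset Z$.

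*Formula (3).* For $z=\mu+i\nu$ with $\nu\neq0$, substitute $t=\mu+|\nu|\sinh u$, so that $|t-z|=|\nu|\cosh u$. If $I$ corresponds to $[u_1,u_2]$, then $\ell_z(I)=(u_2-u_1)/2$ and

$$\cosh G_I(z)=\frac{\cosh u_1+\cosh u_2}{\sinh u_2-\sinh u_1}=\coth\ell_z(I).$$

Thus $G_I(z)=\chi(\ell_z(I))$. By continuity this also holds for real $z\notin I$.

It remains to show that no point of $\Sigma$ lies inside any $\Omega_{I'}$. Suppose that $z\in\Omega_{I'}$ is a singular point on $\partial\Omega_I$. Then $\Omega_I\cap\Omega_{I'}$ is nonempty, open, convex and symmetric about the real axis, so it contains a real interval. On that interval both extensions equal the unique continuation of $f$ from $J$ along the real axis. They therefore agree on $\Omega_I\cap\Omega_{I'}$. Hence the extension to $\Omega_I$ continues across $z$, a contradiction.

This proves (3), and taking $I'=J$ shows that $\Sigma\cap J=\emptyset$. Continuity of $w$ follows because $\Sigma$ has finitely many points in each bounded set and $\ell_z(J)\to0$ as $z\to\infty$.

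*Existence of the limit.* The argument is a version of the overconvergence method of Ostrowski (1926); see Pólya (1933) for gaps and isolated singularities of power series. We use the following fact (Ransford, 1995, Section 3.4). If subharmonic functions $u_k$ are locally uniformly bounded above, then the upper regularization $u^*$ of $\limsup u_k$ is subharmonic, the constant $-\infty$ being allowed. If also $u^*\le\varphi$ with $\varphi$ continuous, then $u_k\le\varphi+o(1)$ locally uniformly.

Write $G=G_I$, $g=\log\rho(I)$ and $E_k=E_k(f,I)$, and let $P_k$ be the best approximant of degree less than $k$. The Bernstein–Walsh inequality gives $|P_{j+1}-P_j|\le2E_je^{jG}$ on $\mathbb C$. Summing over $j<k$ and using (2),

$$|P_k|\le e^{k\{(G-g)_++o(1)\}}\quad\text{locally uniformly on }\mathbb C.\tag{5}$$

For $0<\alpha\le1$, summing over $j\ge k$ and using $E_j\le E_k^{1-\alpha}E_j^\alpha$,

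$$|f-P_k|\le E_k^{1-\alpha}e^{k\{G-\alpha g+o(1)\}}\quad\text{locally uniformly on }\{G<\alpha g\}.\tag{6}$$

Suppose that $E_k\le e^{-k(g+\eta)}$ along a subsequence, for some $\eta>0$, and restrict $k$ to it. Let $z_0\in\partial\Omega_I$ be singular. Choose a conformal coordinate $\zeta$ centred at $z_0$ with $\operatorname{Re}\zeta=G-g$. Choose $r_0$ so that $0<|\zeta|<r_0$ contains no point of $Z$. By the monodromy theorem, $f$ continues from the half-disc $|\arg\zeta-\pi|<\pi/2$, which lies in $\Omega_I$, to the sector

$$S=\{0<|\zeta|<r_0,\ |\arg\zeta-\pi|<3\pi/2\}$$

on the Riemann surface of the logarithm. On the rest of $S$ we have $\operatorname{Re}\zeta\ge0$.

Put $u_k=k^{-1}\log|f-P_k|$ on $S$ and $v=u^*-\operatorname{Re}\zeta$. By (5), and by (6) with $\alpha=1$, the function $v$ is subharmonic and $v\le0$. By (6) with $\alpha<1$ close to $1$, we have $v\le-(1-\alpha)\eta$ on an open part of the half-disc. The maximum principle gives $v<0$ on $S$.

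Fix $r_1<r_0$. On the smaller sector $|\zeta|\le r_1$, $|\arg\zeta-\pi|\le5\pi/4$, consider the harmonic function

$$h(\zeta)=(|\zeta|/r_1)^{2/5}\cos\{\tfrac25(\arg\zeta-\pi)\}.$$

It vanishes on the two sides and at the vertex. On the compact outer arc, $h\le1$ and $v\le-c$ for some $c>0$. Hence $v\le-ch$ in this sector. On the arc $|\zeta|=r$, $|\arg\zeta-\pi|\le\pi$, we obtain uniformly

$$u_k\le r-c\cos(2\pi/5)(r/r_1)^{2/5}+o(1).$$

For small $r$ the limit of the right side is negative. So $P_k$ converges uniformly on this arc, which covers a full circle about $z_0$. By the maximum modulus principle, $P_k$ converges on the enclosed disc. The limit continues $f$ across $z_0$, a contradiction. ∎

### 5.2. Proof of Theorem 2.2

Write $g=\chi(x)$, so that $dg/dx=-\sinh g$. Then $\psi'(x)=\phi(g)$ and $\psi''(x)=\phi(g)\kappa(g)$, where

$$\phi(g)=\frac{\sinh g}{g^2},\qquad\kappa(g)=\frac{2\sinh g}g-\cosh g=1-\frac{g^2}6-\frac{g^4}{40}-\cdots.$$

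All omitted terms are negative. So $\kappa$ decreases strictly and has one positive zero $g_1$. We have $g_1>1.9$ because $\tanh1.9>0.95$. The function $\phi$ decreases strictly on $(0,g_1]$ and increases strictly afterwards.

Next set $\sinh x=e^u$, so that $\sinh g=e^{-u}$. The function $A(u)=\log\operatorname{arcsinh}e^u$ is strictly concave, since $A'(u)=\tanh(x)/x$ decreases. Hence $\log(xg)=A(u)+A(-u)$ is even and strictly concave. It follows that

$$\psi(x)/x=1/(xg)\ \text{ decreases strictly on }(0,x_*]\text{ and increases strictly on }[x_*,\infty).\tag{7}$$

(i) It suffices to show that every minimizer of $\sum_{i\le m}\psi(x_i)$ on the closed simplex $\{x_i\ge0,\ \sum x_i=\ell\}$ has all its positive entries equal.

Suppose that a minimizer has entries $0<a<b$, and put $g_a=\chi(a)$, $g_b=\chi(b)$. The first and second order conditions are

$$\phi(g_a)=\phi(g_b),\qquad\kappa(g_a)+\kappa(g_b)\ge0.$$

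The first gives $g_b<g_1<g_a$. The second gives $\kappa(g_a)>-1$. The series shows that $\kappa(5/2)<-1$, so $g_a<5/2$. Therefore

$$\phi(g_b)=\phi(g_a)<\phi(5/2)<1<\phi(1.3),$$

using $\sinh2.5=6.05\ldots$ and $\sinh1.3=1.698\ldots$. Hence $g_b>1.3$, and

$$a+b<\chi(1.9)+\chi(1.3)<0.31+0.56<x_*.$$

By (7), $\psi(a+b)<\psi(a)+\psi(b)$. Replacing $(a,b)$ by $(a+b,0)$ contradicts minimality.

(ii) With $x=\ell/m$ we have $H'(m)=\psi(x)-x\psi'(x)+\gamma$. By (7), $\psi-x\psi'$ is positive for $x<x_*$ and zero at $x_*$. For $x\ge x_*$ we have $g\le x_*<g_1$, so its derivative $-x\psi''$ is negative. Also $\psi-x\psi'\le(1-x)/g\to-\infty$ as $x\to\infty$. So $H'$ changes sign exactly once, from negative to positive as $m$ increases.

(iii) This follows from $\cosh\chi(\ell/2)=\coth(\ell/2)=\rho$. ∎

### 5.3. Two lemmas

Let $q$ be a polynomial of degree less than $k$, and let $I\subset[0,1]$ be an interval of length at least $\eta$, with or without its endpoints. The Nikolskii and Markov inequalities state that

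$$\sup_I|q|\le k\eta^{-1/2}\|q\|_{L^2(I)},\qquad\sup_I|q'|\le2k^2\eta^{-1}\sup_I|q|.\tag{8}$$

The error of the Riemann sum $\|q\mathbf 1_I\|_n^2$ is therefore at most $C_\eta k^4n^{-1}\|q\|_{L^2(I)}^2$. For large $n$ and all $k\le n^{1/5}$,

$$\tfrac12\|q\|_{L^2(I)}^2\le\|q\mathbf 1_I\|_n^2\le2\|q\|_{L^2(I)}^2.\tag{9}$$

**Lemma 5.1.** *Let $f$ be analytic on a compact interval $J\subset[0,1]$. Fix $M,\eta>0$ and an integer $r\ge0$. For large $n$, all intervals $I\subset J$ of length at least $\eta$, and all polynomials $q$ of degree at most $M\log n$,*

$$\sup_I|(q-f)^{(r)}|\le C(\log n)^{2r+1}\{\|(q-f)\mathbf 1_I\|_n+n^{-1}\}.$$

*Proof.* The Chebyshev series of $f$ converges geometrically on a complex neighbourhood of $J$. So there is a polynomial $P$ of degree $O(\log n)$ with $|f-P|\le1/n$ and $|(f-P)^{(r)}|\le1/n$ on $J$. Apply (8) and (9) to $q-P$. ∎

Let $\Lambda(s)$ be the likelihood ratio of $s$ to $s_0$, and put

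$$L_n(U)=\int_{\{\tau\in U\}}\Lambda\,d\Pi,\qquad L(\tau,\mathbf k)=\int\Lambda\,d\Pi(\cdot\,|\tau,\mathbf k),\qquad K=\sum_jk_j.$$

Then $\Pi(\tau\in U|\mathcal D_n)=L_n(U)/L_n(\mathcal T)$. Let $b=b(\tau,\mathbf k)$ be the $\|\cdot\|_n$-distance from $s_0$ to the linear model $(\tau,\mathbf k)$. The next lemma is a crude but uniform form of the approximation of Schwarz (1978).

**Lemma 5.2.** *For large $n$, the following bounds hold with probability at least $1-n^{-2}$. For all $(\tau,\mathbf k)$ with $K\le n^{1/5}$ and all $s$ in that model,*

$$\Big|\log\Lambda(s)+\frac{n\|s-s_0\|_n^2}{2\sigma^2}\Big|\le\frac{n\|s-s_0\|_n^2}{4\sigma^2}+C(K+\log n),\tag{10}$$

$$\Big|\log L(\tau,\mathbf k)+\frac K2\log n+\frac{nb^2}{2\sigma^2}\Big|\le\frac{nb^2}{4\sigma^2}+C(K+\log n).\tag{11}$$

*For all $K_1\ge1$,*

$$\int_{\{K\ge K_1\}}\Lambda\,d\Pi\le n^{C-K_1/4}+e^{-cn^{1/5}}.\tag{12}$$

*The constants, and how large $n$ must be, depend on $s_0$ only through a bound on $\sup|s_0|$.*

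*Proof.* Let $V\subset\mathbb R^n$ be spanned by the design values of $s_0$ and of the functions in the model. Then $\dim V\le K+1$, and there are at most $n^C$ such spaces. Use $\mathbb P(\chi_d^2>x)\le2^{d/2}e^{-x/4}$ and a union bound. With probability at least $1-n^{-3}$, the projections of the noise satisfy $|\mathrm{Proj}_V\varepsilon|^2\le C(K+\log n)$ for all $V$. Since

$$\frac1\sigma\Big|\sum_i\varepsilon_i(s-s_0)(t_i)\Big|\le\frac{n\|s-s_0\|_n^2}{4\sigma^2}+|\mathrm{Proj}_V\varepsilon|^2,$$

we get (10).

Let $s^*$ be the $\|\cdot\|_n$-projection of $s_0$ on the model, and let $\theta,\theta^*\in\mathbb R^K$ be the coefficients of $s,s^*$. By Pythagoras' theorem and (9),

$$b^2+\tfrac12|\theta-\theta^*|^2\le\|s-s_0\|_n^2\le b^2+2|\theta-\theta^*|^2,\qquad|\theta^*|\le\sqrt2\sup|s_0|.$$

For the upper bound in (11), bound the prior density by $C^K$ and compute the Gaussian integral given by (10). For the lower bound, integrate over the cube $|\theta-\theta^*|_\infty\le n^{-1/2}$, on which the density is at least $c^K$.

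By (11), $L(\tau,\mathbf k)\le n^{C-K/4}$ when $K\le n^{1/5}$. Also

$$\mathbb E_{s_0}\int_{\{K>n^{1/5}\}}\Lambda\,d\Pi=\Pi(K>n^{1/5})\le Ce^{-cn^{1/5}}.$$

Markov's inequality gives (12), with a smaller $c$. ∎

### 5.4. Proof of Theorem 3.1

By the Borel–Cantelli lemma, (10)–(12) hold almost surely for all large $n$. We argue on this event and write $v_n=\frac14\log^2n$.

*Local lower bound.* We claim that for every $\tau$ of finite energy and every open $U\ni\tau$,

$$\liminf_n v_n^{-1}\log L_n(U)\ge-\mathcal E(\tau).\tag{13}$$

Move $\tau$ slightly towards the partition that divides each true piece equally into the same number of parts. By (A3), or by the definition of $p_{\max}$ when $p_0=0$, all spacings then exceed $\delta$. By continuity of $w$, we may thus assume that $\tau\in\mathcal T_p$.

Let $I_j=[\tau_j,\tau_{j+1}]$, fix $\eta>0$, and take $k_j=\lceil\frac12(w(I_j)+\eta)\log n\rceil$. By (2), $b(\tau,\mathbf k)\le n^{-1/2}$ for large $n$. The partitions that split the design points in the same way as $\tau$ have the same $b$. They form a cube of side $1/(n+1)$. For large $n$ this cube lies in $U\cap\mathcal T_p$ and has prior mass at least $cn^{-p}$ given $p$. By (P2), $\sum_j\log\lambda(k_j)=o(v_n)$. Now (11) and (P1) give

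$$\log L_n(U)\ge-v_n\{\mathcal E(\tau)+(p+1)\eta+o(1)\}.$$

Letting $\eta\to0$ proves (13).

*Local upper bound.* We claim that for every $\tau\in\overline{\mathcal T}_p$ and every real $a<\mathcal E(\tau)$, there is a neighbourhood $U\subset\overline{\mathcal T}_p$ of $\tau$ with

$$\limsup_n v_n^{-1}\log L_n(U)\le-a.\tag{14}$$

Fix $M>\max(a,1)$. By (12), we need only consider $K\le M\log n$. For these models the error $C(K+\log n)$ in (11) is $o(v_n)$. Models with $nb^2\ge n^\alpha$, for a fixed $\alpha>0$, contribute at most $e^{-cn^\alpha}$ and can be ignored.

Suppose first that $\tau$ omits a true change-point $t^0$. Choose $\eta<\delta$ and $U$ so that no partition in $U$ has a change-point in $[t^0-\eta,t^0+\eta]$. By (A2), some derivative $s_0^{(r)}$ has a jump $\Delta\ne0$ at $t^0$. Apply Lemma 5.1 on each side of $t^0$ to the polynomial that represents $s^*$ there. This gives

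$$|\Delta|\le C(\log n)^{2r+1}(b+n^{-1}).$$

Hence $nb^2\ge n^{1/2}$ for all the models under consideration, and (14) follows.

Suppose next that $\mathcal E(\tau)<\infty$. By continuity of $w$, choose compact intervals $I_j'\subset(\tau_j,\tau_{j+1})$ and real numbers $a_j<w(I_j')$ with $\sum_ja_j+\gamma p>a$. Choose $U$ so that $I_j'$ lies in the $j$th piece of every partition in $U$.

If $k_j\le\frac12a_j\log n$ for some $j$, then $0<a_j<w(I_j')$. Theorem 2.1, the monotonicity of $E_k$, and Lemma 5.1 give

$$n^{-a_j/\{2w(I_j')\}+o(1)}\le E_{k_j}(s_0,I_j')\le C\log n\,(b+n^{-1}).$$

So $nb^2\ge n^\alpha$ for a fixed $\alpha>0$, and these models can be ignored. All other models have $K\ge\frac12\sum_ja_j\log n$. For them, (11) gives $\log L(\tau',\mathbf k)\le-v_n\{\sum_ja_j+o(1)\}$ uniformly in $\tau'\in U$. Together with (P1), this proves (14).

*Conclusion.* Since $\mathcal T$ is compact, (14) and a finite covering give

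$$\limsup_n v_n^{-1}\log L_n(F)\le-\inf_F\mathcal E$$

for every closed $F$. Inequality (13) gives the corresponding lower bound for open sets. In particular $v_n^{-1}\log L_n(\mathcal T)\to-\mathcal E_*$, and the large deviation bounds follow by division. Formula (4) holds because $\overline{\mathcal T}_p$ is both open and closed in $\mathcal T$.

Because $L_n(\mathcal T)\ge e^{-C\log^2n}$, (12) shows that the posterior concentrates on $K\le M_1\log n$ for some $M_1$. On that set, (10) gives (a) for large $M$.

For (b), consider the two intervals of length $\min(\eta,\delta)$ adjacent to $\tau_j$. They lie in the same true piece, and $s$ is a polynomial on each. Lemma 5.1 with $r=0$, combined with (a), shows that both one-sided limits of $s$ at $\tau_j$ are within $C\log^2n/\sqrt n$ of $s_0(\tau_j)$. Enlarging $M$ finishes the proof. ∎

### 5.5. Proofs of Theorems 3.2 and 3.3

For Theorem 3.2(i), it suffices to show that $\tau^0$ is the only minimizer of $\mathcal E$. Any other partition of finite energy cuts some true piece $J_j$ into intervals $I_1,\dots,I_m$ with $m\ge2$.

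If $\rho_j=\infty$, then $\gamma>0$ and these cuts raise the energy by $\gamma(m-1)$. Otherwise, choose a singular point $z\in\partial\Omega_{J_j}$ and put $\ell=\ell_z(J_j)$, so that $\chi(\ell)=\log\rho_j$. Theorem 2.2(iii) gives $H(2)>H(1)$. By Theorem 2.2(ii), $H(m')>H(1)$ for every $m'\ge2$. Now (3) and Theorem 2.2(i) yield

$$\sum_iw(I_i)+\gamma(m-1)\ge\sum_i\psi(\ell_z(I_i))+\gamma(m-1)>H(1)=w(J_j).$$

Summing over the true pieces and applying Theorem 3.1 proves (i).

In (ii), the poles are $\frac12\pm\frac i4(\rho-\rho^{-1})$, and $G_{[0,1]}=\log\rho$ at both. By symmetry, the cut at $1/2$ halves $\ell_z$. Its energy is $H(2)<H(1)$, so (4) applies.

In Theorem 3.3, $\ell_z=\ell_{\bar z}$, and therefore

$$\mathcal E(\tau)=\sum_j\psi\big(\ell_z([\tau_j,\tau_{j+1}])\big)+\gamma p.$$

By Theorem 2.2(i), $\tau^*$ is the unique minimizer, and Theorem 3.1 gives the convergence. The statements about $m_*$ follow from Theorem 2.2(ii) and (iii). ∎

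### 5.6. Proof of Theorem 3.4

We use a category argument in the manner of Freedman (1965). The function $\beta_n(f)=\mathbb E_f\Pi(p<p_{\max}|\mathcal D_n)$ is continuous on $X_\rho$, because the law of the data is continuous in total variation. So the sets

$$O_N=\{f:\beta_n(f)<1/N\text{ for some }n\ge N\}$$

are open. We show that they are dense. Real polynomials are dense in $X_\rho$, so fix such a polynomial $q$, of degree at most $d_0$.

Take $\tau^*\in\mathcal T_{p_{\max}}$ and $u(t)=\sum_{j=1}^{p_{\max}}|t-\tau_j^*|$. By Jackson's theorem, there are real polynomials $h_d$ of degree at most $d$ with $\sup_{[0,1]}|h_d-u|\le C/d$. Put

$$a_d=e^{-d^{3/2}},\qquad f_d=q+a_dh_d,\qquad n=\lceil d^2a_d^{-2}\rceil.$$

The Bernstein–Walsh inequality gives $f_d\to q$ locally uniformly on $\mathbb C$. Also $\log n\sim2d^{3/2}$. We apply Lemma 5.2 with $s_0=f_d$; its constants do not depend on $d$.

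The model with partition $\tau^*$ and all $k_j=d_0+2$ contains $q+a_du$, so it has $nb^2\le C$. The cube argument used for (13) gives $L_n(\mathcal T)\ge n^{-C_1}$. By (12), there is a constant $K_1$ such that $\Pi(K\ge K_1|\mathcal D_n)\to0$ on the event of Lemma 5.2.

Now let $K<K_1$ and $p<p_{\max}$. One of the $p_{\max}$ disjoint windows $(\tau_j^*-\delta/2,\tau_j^*+\delta/2)$ contains no change-point. On that window, the empirical distance from $u$ to the polynomials of degree at most $K_1+d_0$ converges to the corresponding $L^2$ distance, which is positive. Hence $b\ge a_d(c-C/d)$, and $nb^2\ge cd^2$ for large $d$.

Since $d^2/\log n\to\infty$, (11) shows that these models have vanishing posterior mass. Thus $\beta_n(f_d)\to0$, and $q$ lies in the closure of every $O_N$. By Baire's theorem, $\bigcap_NO_N$ is a dense $G_\delta$ set with the required property.

Finally, let $\rho<\infty$. For each integer $N$, the functions bounded by $N$ on the ellipse form a closed subset of $X_\rho$ with empty interior. After these sets are removed, all remaining functions are unbounded on the ellipse, so they have $\rho([0,1])=\rho$. ∎
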